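\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\E{{\mathbb E}}\def\P{{\mathbb P}}\def\R{{\mathbb R}}
\def\normal{{\sf N}}\def\sT{{\sf T}}\def\tr{{\rm tr}}
\def\<{\langle}\def\>{\rangle}\def\eps{\varepsilon}
\def\cT{{\mathcal T}}\def\cE{{\mathcal E}}\def\cN{{\mathcal N}}
\def\sq{{\sf q}}\def\sfs{{\sf s}}\def\sI{{\sf I}}\def\sh{{\sf h}}
\def\du{\delta_{\rm u}}\def\dc{\delta_{\rm c}}\def\dG{\delta_{\rm G}}
\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}\def\bD{{\boldsymbol D}}
\def\bI{{\boldsymbol I}}\def\bM{{\boldsymbol M}}\def\bW{{\boldsymbol W}}
\def\bX{{\boldsymbol X}}\def\bZ{{\boldsymbol Z}}\def\bO{{\boldsymbol O}}
\def\ba{{\boldsymbol a}}\def\bb{{\boldsymbol b}}\def\be{{\boldsymbol e}}
\def\bg{{\boldsymbol g}}\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}
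\def\bw{{\boldsymbol w}}\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}\def\bth{{\boldsymbol\theta}}\def\one{{\bf 1}}

\title{The Exact Threshold for Initializing Approximate Message Passing\\ in Generalized Linear Models with Heavy-Tailed Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized linear models such as phase retrieval, state evolution predicts useful estimates from approximate message passing (AMP) only if the starting point is correlated with the signal. Mondelli and Venkataramanan showed that a spectral estimator can serve as this starting point, for any signal prior with finite variance, once the sampling ratio exceeds the spectral threshold $\du$. Below $\du$, estimation with a centered prior is commonly believed to be computationally hard.

We determine how far this threshold can be lowered. If the signal entries are i.i.d. and $t^4\P(|X|>t)/\log t\to\kappa\in[0,\infty]$, the answer is $\dc=\du/(1+\kappa/4)$. Above $\dc$, a polynomial-time algorithm provides an initialization for which state evolution holds. Below $\dc$, every first-order method fails, even from a weakly informative start. For phase retrieval with small noise and each $\kappa\in(0,\infty)$, we construct a prior for which no estimator at all succeeds below $\dc$. We also obtain the exact threshold for models in which spectral estimators fail at every sampling ratio. The main tool is a truncated power method applied to the resolvent of the spectral matrix, in a regime where its principal eigenvector is uninformative.
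\end{abstract}

\section{Introduction}

A generalized linear model (GLM) produces measurements $y_i\sim p(\cdot\mid\<\bx,\ba_i\>)$, $1\le i\le n$, of an unknown vector $\bx\in\R^d$. The best-known example for our purposes is phase retrieval, where $y_i$ is a noisy version of $|\<\bx,\ba_i\>|$. We take Gaussian sensing vectors, let $n/d\to\delta$, and ask how small $\delta$ can be if an efficient algorithm is to achieve \emph{weak recovery}, that is, a non-vanishing normalized correlation with $\bx$.

The reference algorithm in this regime is generalized approximate message passing (GAMP) \cite{Ran11}, whose iterates are described by a scalar recursion called state evolution \cite{JM13}. In phase retrieval with a centered prior, this recursion has an uninformative fixed point. It is therefore usually started from a vector that is correlated with $\bx$ and independent of the sensing vectors, which a statistician does not have. Mondelli and Venkataramanan \cite{MV21} proved that a spectral estimator can be used instead. Their theorem requires only a finite second moment of the signal prior, and it applies above the spectral threshold $\du$ of \cite{LL20,MM19}. They interpret the failure of spectral initialization as strong evidence of computational hardness. The same value $\du$ appears in \cite{BKM19} as the stability threshold of the uninformative fixed point for centered priors, and making the prior sparse does not lower it for first-order methods \cite{CMW20}.

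In this paper, we show that the threshold does depend on the prior, through a single constant describing its tail. When $\du<\infty$, the correct value is
\begin{equation}\label{eq:intro}
\dc=\frac{\du}{1+\kappa/4},\qquad \kappa=\lim_{t\to\infty}\frac{t^4\,\P(|X|>t)}{\log t}.
\end{equation}
For $\delta>\dc$, we construct a valid initialization in polynomial time (Theorem \ref{thm:alg}). For $\delta<\dc$, no first-order method can amplify a weakly informative initialization (Theorem \ref{thm:fom}), and for explicit priors weak recovery is impossible regardless of running time (Theorem \ref{thm:it}). Thus, among first-order methods, the range of $\delta$ in \cite{MV21} is optimal for priors with a finite fourth moment. On the other hand, every number in $[0,\du]$ is the threshold of some fixed prior allowed there. We prove a corresponding formula for GLMs with $\du=\infty$.

The algorithm guesses the few largest entries of $\bx$ and then enlarges this set one coordinate at a time. Used directly, this idea gives the threshold $4\du/\kappa$, which is no improvement when $\kappa\le4$. To reach \eqref{eq:intro} one must also exploit the bulk of small entries, although the principal eigenvector of the spectral matrix does not detect them. We do so by running the iteration on a \emph{resolvent} of that matrix, which multiplies the signal-to-noise ratio by $(1-\delta/\du)^{-1}$. Near $\dc$ every iteration needs nearly all the samples, so the analysis has to handle reuse of the data without losing a constant factor.

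\vspace{1em}
\noindent\textbf{Other related work.} Spectrally initialized AMP has been extended to orthogonally invariant designs \cite{ZJVM26}, and randomly initialized AMP reaches $\du$ in noiseless phase retrieval \cite{CSX26}. For the spiked Wigner model with a sub-Gaussian prior, \cite{FJSW26} proves lower bounds matching AMP for polynomials of sublinear degree. Lattice methods can outperform AMP, but they require essentially noiseless measurements \cite{SZB21}. Our classification of GLMs is by the generative exponent of \cite{DPLB24}.

The closest algorithms come from sparse estimation. The truncated power method is due to \cite{YZ13}, and the enumeration of small seeds appears in \cite{HSV20,DKWB24}. Large or power-law entries are known to help in sparse phase retrieval \cite{JH19,WR21,XZW25}, and \cite{XWE25} grows the support gradually to exploit the profile of a sparse spike. We borrow these ideas. Those works treat sparse signals and give sample sizes up to constant or logarithmic factors, so they do not locate a threshold in $\delta$. Our contributions are the exact threshold, the resolvent step that attains it, and the matching lower bounds.

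\section{Preliminaries}

\noindent\textbf{Notation and definitions.} We write $[m]=\{1,\dots,m\}$, and $\bv_S$ for the vector obtained from $\bv$ by setting the entries outside $S$ to zero. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and ``w.h.p.'' means with probability tending to $1$ as $d\to\infty$. The Hermite polynomials $H_j$ are orthonormal for $\normal(0,1)$. Positive constants $c,C$ do not depend on $d$ and may change between lines. Running time counts real arithmetic operations and evaluations of fixed scalar functions. Standard concentration inequalities and net bounds can be found in \cite{Ver18}.

\vspace{1em}
\noindent\textbf{Generalized linear models.} Let $\bX\in\R^d$ have i.i.d. entries with a fixed law $P_X$ of mean $0$ and variance $1$. We set $\bth=\bX/\|\bX\|$ and $\bx=\sqrt d\,\bth$. The rows $\ba_i$ of $\bA\in\R^{n\times d}$ are i.i.d. $\normal(0,\bI_d/d)$, independent of $\bX$, and $\bar\ba_i=\sqrt d\,\ba_i$. Given $\bg=\bA\bx$, the $y_i\sim p(\cdot\mid g_i)$ are drawn independently. Almost surely, $\bx$ satisfies the assumption made on the signal in \cite{MV21}.

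Let $G\sim\normal(0,1)$ and $Y\sim p(\cdot\mid G)$. Following \cite{DPLB24}, define
\[
\zeta_j(y)=\E\{H_j(G)\mid Y=y\},\qquad \gamma_j=\E\{\zeta_j(Y)^2\},\qquad k=\min\{j\ge1:\gamma_j>0\}.
\]
The \emph{generative exponent} $k$ is finite unless $Y$ is independent of $G$.

\vspace{1em}
\noindent\textbf{Spectral initialization.} A spectral estimator is a principal eigenvector of
\begin{equation}\label{eq:D}
\bD_n=\bA^\sT\bZ_s\bA,\qquad \bZ_s={\rm diag}(\cT_s(y_1),\dots,\cT_s(y_n)).
\end{equation}
With the best preprocessing function $\cT_s$, its weak recovery threshold is $\du=1/(2\gamma_2)$ \cite{MM19}. In particular, $\du=\infty$ when $k\ge3$.

\vspace{1em}
\noindent\textbf{Informative initialization.} Standard state evolution \cite{JM13} applies to GAMP started from
\begin{equation}\label{eq:ideal}
\alpha\bx+\sqrt{1-\alpha^2}\,\bw,\qquad \alpha\in(0,1),
\end{equation}
where $\bw\sim\normal(0,\bI_d)$ is independent of the signal and of the data used by GAMP. In \cite{MV21}, this vector initializes an artificial algorithm that is used only in the proof.

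Two scalar functions govern the Bayes-optimal recursion. Let $X\sim P_X$ and $W,G_0,G_1\sim\normal(0,1)$ be independent, and generate $Y$ from $G=\sqrt q\,G_0+\sqrt{1-q}\,G_1$. Then
\begin{equation}\label{eq:scalar}
\sq(s)=\E\big\{\E\{X\mid\sqrt sX+W\}^2\big\},\qquad
\sfs(q)=\frac{\E\big\{\E\{G_1\mid G_0,Y\}^2\big\}}{1-q}.
\end{equation}
We also write $\sI(q)=I(G_0;Y)$ for the mutual information.

\section{Initialization below the Spectral Threshold}

We work under two assumptions.
\begin{enumerate}
\item[\textbf{(C1)}] The generative exponent satisfies $2\le k<\infty$.
\item[\textbf{(C2)}] The limit $\kappa=\lim_{t\to\infty}t^{2k}\,\P(|X|>t)^{k-1}/\log t$ exists in $[0,\infty]$.
\end{enumerate}
The condition $k\ge2$ says that linear estimators are uninformative. This is the case identified in \cite{MV21} as requiring a special initialization. Define
\begin{equation}\label{eq:dc}
p=\frac{2k}{k-1},\qquad \omega=\frac{k^{k-1}\kappa}{2p},\qquad \Omega=\omega+\one_{\{k=2\}},\qquad \dc=\frac1{k\gamma_k\Omega}\in[0,\infty].
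\end{equation}
For $k=2$, this is \eqref{eq:intro}. If $\E|X|^p<\infty$, then $\kappa=0$ and $\dc=\du$.

Our first result is that, above $\dc$, the vector \eqref{eq:ideal} can be manufactured from the data.

\begin{theorem}\label{thm:alg}
Assume \textbf{(C1)}-\textbf{(C2)} with $\kappa>0$, and let $n/d\to\delta>\delta_1>\dc$. There is $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $\eta>0$, a randomized polynomial-time algorithm computes from $(\bA,\by)$ a vector $\bx^0$ with the following property. On an extension of the probability space there is $\bw\sim\normal(0,\bI_d)$, independent of $\big(\bx,(\ba_i,y_i)_{i\le\delta_1d}\big)$, such that for every $\eps>0$,
\[
\liminf_{d\to\infty}\P\Big(\min_{\pm}\big\|\bx^0\pm\alpha\bx-\sqrt{1-\alpha^2}\,\bw\big\|\le\eps\sqrt d\Big)\ge1-\eta .
\]
If $\kappa=\infty$, one can take $\eta=0$.
\end{theorem}

In particular, $\bx^0$ achieves weak recovery. Now fix its sign as in \cite{MV21}, and run GAMP on the first $\lfloor\delta_1d\rfloor$ measurements, with Lipschitz nonlinearities and deterministic memory coefficients. On the event $\|\bA\|\le C$, each iterate is a Lipschitz function of the initialization, with a constant independent of $d$. The state evolution for \eqref{eq:ideal} therefore holds for $\bx^0$, with the probability in the theorem. The ratio $\delta_1$ may be taken arbitrarily close to $\delta$.

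We turn to lower bounds. A \emph{first-order method} \cite{CMW20} performs a fixed number of multiplications by $\bA$ and $\bA^\sT$. Between them, it applies Lipschitz functions componentwise to its earlier iterates, to $\by$, and to its initialization. GAMP is an example.

\begin{theorem}\label{thm:fom}
Assume \textbf{(C1)}-\textbf{(C2)}. Suppose that $Y=\varphi(G,V)$, where $V$ is independent of $G$, $\E V^2<\infty$, and $|\varphi(g,v)|\le C(1+|g|+|v|)$. If $\delta<\dc$, there are $C,\alpha_0>0$ such that the output $\hat\bx$ of any first-order method given \eqref{eq:ideal} with $\alpha\le\alpha_0$ satisfies, in probability,
\[
\lim_{d\to\infty}\frac1d\|\hat\bx-\bx\|^2\ge1-C\alpha^{2/(k-1)}.
\]
The constants do not depend on the method or on its number of iterations.
\end{theorem}

The error $1$ is that of $\hat\bx=0$. The next result shows that the constant in Theorem \ref{thm:alg} cannot be improved by any algorithm. Let
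\[
\dG=\inf_{0<q<1}\frac{-q-\log(1-q)}{2\,\sI(q)}.
\]

\begin{theorem}\label{thm:it}
Let $Y=\varphi(G)+\sqrt\Delta\,W$ with $\varphi$ Lipschitz and $\Delta>0$, and assume \textbf{(C1)}. Let $\kappa\in(0,\infty)$ be such that $\dc<\dG$. There is a symmetric prior satisfying \textbf{(C2)} with this $\kappa$ such that, for every $\delta<\dc$ and every unit-norm estimator $\bv(\bA,\by)$, we have $\<\bv,\bth\>\to0$ in probability.
\end{theorem}

For this prior, $\dc$ is both the information-theoretic and the polynomial-time threshold. Section \ref{sec:sketch} outlines the algorithm, and the appendices contain all the proofs.

Some comments on the hypotheses are in order. By the formula of \cite{BKM19}, $\dG$ is the information-theoretic threshold for the Gaussian prior. Above it, weak recovery is possible for any prior, since the data can be rotated at random. The condition $\dc<\dG$ therefore cannot be dropped. It holds for all large $\kappa$, because $\sI$ is bounded and $\sI(q)=O(q^2)$ by Lemma \ref{lem:out}. When $\kappa<\infty$, the degree of the polynomial running time in Theorem \ref{thm:alg} depends on $\eta$ and $\delta_1$. Finally, that theorem uses the largest entries of $\bx$, which are not controlled by the limit of its empirical distribution. This is why we draw the entries independently.

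\vspace{1em}
\noindent\textbf{Where does the constant come from?} Here is a heuristic for $k=2$. Bayes-optimal GAMP iterates $s\mapsto\delta\,\sfs(\sq(s))$, and $\sfs(q)\approx q/\du$ for small $q$. Linear estimation gives $\sq(s)\approx s$, which leads to $\du$. However, an entry of size $t$ can be recognized in $\sqrt sX+W$ once $st^2/2$ exceeds $-\log\P(|X|>t)\approx4\log t$. Such entries carry energy about $2\kappa t^{-2}\log t\approx\kappa s/4$, so that $\sq(s)\approx(1+\kappa/4)s$. Lemma \ref{lem:in} proves the corresponding upper bound.

\section{Examples}

\noindent\textbf{Phase retrieval.} Let $Y=|G|+\sqrt\Delta\,W$. For $\Delta=0$ we have $\du=1/2$ and $\dc=2/(4+\kappa)$. Also $\du\to1/2$ as $\Delta\to0$, because $Y^2\to G^2$ in $L^2$. Lemma \ref{lem:even} gives $\dG\ge1/2$ for all $\Delta$. Hence Theorem \ref{thm:it} applies to every $\kappa\in(0,\infty)$ once $\Delta>0$ is small enough.

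\vspace{1em}
\noindent\textbf{Student priors.} Let $P_X$ be a rescaled Student law with $\nu>2$ degrees of freedom. Then $\dc=0$ for $\nu<p$ and $\dc=\du$ for $\nu\ge p$. In phase retrieval with $\nu=3$, GAMP can thus be initialized at every sampling ratio and every noise level.

\vspace{1em}
\noindent\textbf{A model with no spectral initialization.} The model $Y=G^2e^{-G^2}$ has $k=4$ \cite{DPLB24}, so $\du=\infty$. Here $p=8/3$ and $\dc=1/(48\gamma_4\kappa)$.

\section{Sketch of the Proof of Theorem \ref{thm:alg}}\label{sec:sketch}

\noindent\textbf{The iteration map.} We first turn the data into a map that sends a unit vector to a noisy multiple of $\bth$.

\begin{proposition}\label{prop:map}
Let $n/d\to\delta<\du$, and let $\sigma>0$ satisfy $\sigma^2>1/(\delta k\gamma_k)-\one_{\{k=2\}}$. There are a constant $C_0\ge1$, a fixed function $\mu$ with $\mu(\rho)/\rho^{k-1}\to1$ as $\rho\to0$, and a random continuous map
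\[
F(\bv)=\mu(\<\bv,\bth\>)\,\bth+\cE(\bv),\qquad\|\bv\|=1,
\]
a positive multiple of which can be evaluated from the data in polynomial time, with the following properties. Conditionally on $\bth$ and on an event that holds w.h.p., for large $d$:
\begin{enumerate}
\item[\textbf{(N1)}] For unit vectors $\bu,\bv,\bv'$ and $t>0$,
\[
\P\big(|\<\bu,\cE(\bv)\>|>t\big)+\P\big(|\<\bu,\cE(\bv)-\cE(\bv')\>|>t\|\bv-\bv'\|\big)\le C_0e^{-d\min(t^2,t)/C_0}.
\]
\item[\textbf{(N2)}] For orthonormal $\bu,\bv$ with $\<\bu,\bth\>^2+\<\bv,\bth\>^2\le1/C_0$, and $0<t\le1/C_0$,
\[
\P\big(\<\bu,\cE(\bv)\>>t\big)\le C_0e^{-dt^2/(2\sigma^2)}.
\]
\end{enumerate}
\end{proposition}

The term $-\one_{\{k=2\}}$ is the gain from the resolvent. The condition $\delta>\dc$ says exactly that we can choose $\sigma^2<\omega$.

\vspace{1em}
\noindent\textbf{Growing the support.} Fix constants $J,\eps,\eps_0$. For each set $S_J$ of $J$ coordinates, and each $\bv^J$ in an $\eps$-net of the unit sphere of $\R^{S_J}$, compute for $J\le m<\lfloor\eps_0d\rfloor$
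\begin{equation}\label{eq:iter}
S_{m+1}=\{\text{indices of the $m+1$ largest }|F(\bv^m)_j|\},\qquad
\bv^{m+1}=\frac{F(\bv^m)_{S_{m+1}}}{\|F(\bv^m)_{S_{m+1}}\|}.
\end{equation}
Ties and zero denominators are resolved arbitrarily. Suppose that $\bv^m$ captures the $m$ largest entries of $\bth$. Then the next entries appear in $F(\bv^m)$ with size about $\sqrt{2\omega\log(d/m)/d}$, while only $o(m)$ noise entries are appreciably larger than $\sqrt{2\sigma^2\log(d/m)/d}$. So the iteration should continue when $\sigma^2<\omega$.

The difficulty is that $\bv^m$ depends on the noise, and a union bound over all $m$-sparse vectors loses the constant. We show by induction that all but a small fraction of $S_m$ lies among the $Km$ largest entries of $\bth$, for a constant $K$. Vectors supported on those entries have a net of size $e^{O(m)}$, which is negligible on the scale $e^{m\log(d/m)}$. The remaining coordinates carry little weight and can be treated crudely.

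\vspace{1em}
\noindent\textbf{Producing the initialization.} A small fresh batch of measurements selects a good run of \eqref{eq:iter} and estimates its overlap. A second batch converts the selected vector into a multiple of $\bx$ plus independent Gaussian noise. Adding further noise gives \eqref{eq:ideal}.

\section{Discussion}

The failure of spectral initialization does not imply computational hardness for every fixed prior of finite variance. Under \textbf{(C2)}, the spectral threshold is the barrier for first-order methods when $\kappa=0$, and otherwise it must be replaced by $\dc$. For a general prior, our lower bound covers only first-order methods. The unconditional bound is for the priors of Theorem \ref{thm:it}, and it cannot hold for all priors, since exhaustive search succeeds earlier for very sparse ones. We have not treated tails for which the limit in \textbf{(C2)} does not exist. It would also be interesting to know whether the enumeration of seeds is necessary close to $\dc$.

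\appendix

\section{Proof of Proposition \ref{prop:map}}

Throughout this appendix $\bth$ is fixed. By rotational invariance, all estimates are uniform in $\bth$.

\subsection{The Case $k=2$}

\begin{lemma}[Resolvent filter]\label{lem:res}
Let $\delta<\du$ and $\sigma_0^2>\du/\delta-1$. There are a bounded $\cT_s$ and a polynomial $P$ such that $\bB=P(\bD_n)-d^{-1}\tr(P(\bD_n))\bI_d$ satisfies, in probability,
\[
\bth^\sT\bB\bth\to\beta_*>0,\qquad \lim_{d\to\infty} d^{-1}\tr(\bB^2)<\sigma_0^2\beta_*^2 .
\]
\end{lemma}

\begin{proof}
Let $Z$ be $\E\{G^2-1\mid Y\}$ clipped to $[-1+\iota,1/\iota]$, and set $Z_s=\cT_s(Y)=Z/(1+Z)$. This is a clipped version of the function $\cT^*$ of \cite{MM19}. It is bounded, its supremum is less than $1$, and $Z_s/(1-Z_s)=Z$. As $\iota\to0$, both
\[
b_1=\delta\,\E\{Z(G^2-1)\}\qquad\text{and}\qquad b_2=\delta\,\E\{Z^2\}
\]
tend to $\delta/\du$. We may therefore fix $\iota$ so that $b_1,b_2\in(0,1)$ and
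\begin{equation}\label{eq:ratio}
\frac{b_2}{1-b_2}<\sigma_0^2\Big(\frac{b_1}{1-b_1}\Big)^2 .
\end{equation}
Define
\[
\Psi(\lambda)=\lambda+\delta\,\E\Big\{\frac{\lambda Z_s}{\lambda-Z_s}\Big\},\qquad
\Phi(\lambda)=\delta\,\E\Big\{\frac{\lambda Z_sG^2}{\lambda-Z_s}\Big\}.
\]
Let $\bA_\perp$ be the restriction of $\bA$ to $\bth^\perp$. It is independent of $(\bg,\by)$. Put $\bD_\perp=\bA_\perp^\sT\bZ_s\bA_\perp$, and fix $z$ in the upper half-plane $\mathbb C^+$. By \cite[Theorem 1.1]{SB95}, the equation $\Psi(\lambda)=z$ has a unique solution $\lambda=\lambda(z)$ in $\mathbb C^+$, and $d^{-1}\tr(z-\bD_\perp)^{-1}\to1/\lambda$. By interlacing, the same limit holds for $\bD_n$.

The Schur complement formula gives
\[
\bth^\sT(z-\bD_n)^{-1}\bth=\big(z-\bg^\sT\bM\bg/d\big)^{-1},\qquad
\bM=\bZ_s+\bZ_s\bA_\perp(z-\bD_\perp)^{-1}\bA_\perp^\sT\bZ_s .
\]
Multiplying the rows of $\bA_\perp$ by independent random signs preserves its law and conjugates $\bM$ by the sign matrix. Averaged over the signs, the off-diagonal part of $\bg^\sT\bM\bg/d$ has second moment at most $2n\|\bM\|^2\max_ig_i^4/d^2$, which tends to $0$ in probability.

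For the diagonal, the Sherman--Morrison formula gives $M_{ii}=\cT_s(y_i)/(1-\cT_s(y_i)\pi_i)$. Here $\pi_i$ is the quadratic form of row $i$ of $\bA_\perp$ in the resolvent computed without that row. The Hanson--Wright inequality and the rank-one bound for traces of resolvents give $\max_i|\pi_i-1/\lambda|\to0$. The denominators stay away from zero because $\lambda$ is not real. Hence $\bg^\sT\bM\bg/d\to\Phi(\lambda)$.

Since $\|\bD_n\|\le C$ w.h.p., the empirical spectral measure of $\bD_n$ and its spectral measure at $\bth$ converge, with all moments, to compactly supported laws $\nu$ and $\nu_\theta$ satisfying
\[
\int\frac{\nu({\rm d}t)}{z-t}=\frac1{\lambda(z)},\qquad
\int\frac{\nu_\theta({\rm d}t)}{z-t}=\frac1{(\Psi-\Phi)(\lambda(z))}.
\]
The functions $\Psi,\Phi$ are real analytic near $1$, with $\Psi'(1)=1-b_2>0$ and $(\Psi-\Phi)(1)=1-b_1>0$. Near $z_0=\Psi(1)$, the local inverse of $\Psi$ maps $\mathbb C^+$ into $\mathbb C^+$, so it equals $\lambda(z)$ there. Both transforms thus extend analytically across a real interval around $z_0$, with real values on it. By Stieltjes inversion, $z_0$ lies outside both supports.

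Let $f(t)=1/(z_0-t)$. Evaluating the two transforms, and the derivative of the first, at $z_0$ yields
\[
\int f\,{\rm d}\nu=1,\qquad\int f\,{\rm d}\nu_\theta=\frac1{1-b_1},\qquad\int f^2\,{\rm d}\nu=\frac1{1-b_2}.
\]
Thus $\int f\,{\rm d}(\nu_\theta-\nu)=b_1/(1-b_1)$ and ${\rm Var}_\nu(f)=b_2/(1-b_2)$. By \eqref{eq:ratio}, any polynomial $P$ that is uniformly close enough to $f$ on the two supports has the required properties.
\end{proof}

Apply the lemma with $0<\sigma_0<\sigma$. Let $\beta=\bth^\sT\bB\bth$ and $\bW=\bB/\beta-\bth\bth^\sT$. We take
\[
F(\bv)=\bB\bv/\beta,\qquad\mu(\rho)=\rho,\qquad\cE(\bv)=\bW\bv .
\]
Then $\bth^\sT\bW\bth=0$, $\tr\,\bW=-1$ and $\tr\,\bW^2=\tr(\bB^2)/\beta^2-1$. Condition on the event that $\beta>0$, $\|\bW\|\le C$ and $\tr\,\bW^2\le\sigma_0^2(d-1)$, which holds w.h.p. Both this event and the law of $\bB$ are invariant under orthogonal maps fixing $\bth$. We may therefore write $\bW=\bO\bW_0\bO^\sT$, with $\bO$ uniform among these maps, and condition on $\bW_0$.

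For a fixed unit vector $\bv$, the form $\bv^\sT\bW\bv$ has mean $O(1/d)$. It is a $C$-Lipschitz function of $\bO^\sT\bv$, whose component in $\bth^\perp$ is uniform on a sphere. Concentration on the sphere and polarization give, for unit $\bu,\bv$,
\begin{equation}\label{eq:crude}
\P(|\bu^\sT\bW\bv|>t)\le Ce^{-cdt^2}.
\end{equation}
Since $\cE$ is linear, this proves \textbf{(N1)}.

For \textbf{(N2)}, fix $\iota>0$ with $\sigma_0+\iota<(1-\iota)\sigma$. Suppose first that $\bu',\bv',\bth$ are orthonormal. The norm $\|\bW_0\bO^\sT\bv'\|$ has mean at most $\sigma_0$, so it exceeds $\sigma_0+\iota$ with probability at most $Ce^{-c\iota^2d}$. Given $\bO^\sT\bv'$, the vector $\bO^\sT\bu'$ is uniform on the unit sphere of a space of dimension $d-2$. A coordinate of such a vector exceeds $t$ with probability at most $e^{-(d-2)t^2/2}$. Hence
\[
\P\big(\bu'^\sT\bW\bv'>(1-\iota)t\big)\le\exp\Big(-\frac{(d-2)(1-\iota)^2t^2}{2(\sigma_0+\iota)^2}\Big)+Ce^{-c\iota^2d}.
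\]
For $\bu,\bv$ as in \textbf{(N2)}, Gram--Schmidt gives such $\bu',\bv'$ within distance $\iota'$ of $\bu,\bv$, where $\iota'\to0$ as $C_0\to\infty$. By \eqref{eq:crude}, $|\bu^\sT\bW\bv-\bu'^\sT\bW\bv'|$ exceeds $\iota t$ with probability at most $Ce^{-cd(\iota t/\iota')^2}$. For $C_0$ large and $t\le1/C_0$, each of the three bounds is at most $Ce^{-dt^2/(2\sigma^2)}$. \qed

\subsection{The Case $k\ge3$}

Let $\cT$ be bounded, and let $h=\sum_j\hat h_jH_j$ be either a polynomial or a smooth function with compact support. Put $c_j=\E\{\cT(Y)H_j(G)\}$, so that $c_j=0$ for $1\le j<k$. For a sample $(\bar\ba,Y)$, write $G=\<\bar\ba,\bth\>$, $G_v=\<\bar\ba,\bv\>$ and $\rho=\<\bv,\bth\>$. Then
\begin{equation}\label{eq:mean}
\E\big\{\cT(Y)\,[h(G_v)\bar\ba-h'(G_v)\bv]\big\}=\bth\sum_{j\ge k}\sqrt j\,c_j\hat h_{j-1}\rho^{j-1}.
\end{equation}
Indeed, the components orthogonal to $\bth$ vanish by Stein's lemma. For the component along $\bth$, use $\E\{H_j(G_v)\mid G\}=\rho^jH_j(G)$ and $gH_{j-1}(g)-H_{j-1}'(g)=\sqrt jH_j(g)$.

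Choose $\cT$ bounded and $h$ smooth with compact support, close in $L^2$ to $\zeta_k$ and $H_{k-1}$ respectively. We can make
\[
V_0=\frac{\E\{\cT(Y)^2\}\,\E\{h(G)^2\}}{k\,c_k^2\,\hat h_{k-1}^2}
\]
arbitrarily close to $1/(k\gamma_k)$, so we may assume $V_0<V_1<\delta\sigma^2$ for some $V_1$. Set
\[
F(\bv)=\frac1{n\sqrt k\,c_k\hat h_{k-1}}\sum_{i=1}^n\cT(y_i)\big[h(\<\bar\ba_i,\bv\>)\bar\ba_i-h'(\<\bar\ba_i,\bv\>)\bv\big],\qquad \cE=F-\E F .
\]
By \eqref{eq:mean}, $\E F$ has the required form. The summands of $\<\bu,F(\bv)\>$ are sub-Gaussian. Those of $\<\bu,F(\bv)-F(\bv')\>$ are bounded by $C|\<\bar\ba_i,\bv-\bv'\>|(1+|\<\bar\ba_i,\bu\>|)+C\|\bv-\bv'\|$, so their sub-exponential norm is at most $C\|\bv-\bv'\|$. Bernstein's inequality gives \textbf{(N1)}.

If $\bu\perp\bv$, the term containing $h'$ drops out. As $\<\bu,\bth\>,\<\bv,\bth\>\to0$, the covariance of $(G,G_u,G_v)$ tends to the identity. By dominated convergence applied to the Gaussian densities, the second moment of a summand tends to $V_0$. For $C_0$ large, Bernstein's inequality then bounds the probability in \textbf{(N2)} by $\exp(-nt^2/(2V_1+Ct))$. This is at most $e^{-dt^2/(2\sigma^2)}$ for $t\le1/C_0$. \qed

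\section{Proof of Theorem \ref{thm:alg}}

Since $\kappa>0$, we can pick $\delta'$ with $\dc<\delta'<\min(\delta_1,\du)$. Apply Proposition \ref{prop:map} to the first $\lfloor\delta'd\rfloor$ measurements, with $\sigma^2<\omega$. For the analysis, relabel the coordinates so that $|\theta_1|\ge\dots\ge|\theta_d|$, and put
\[
Q_m=\theta_1^2+\dots+\theta_m^2,\qquad L_m=\log(d/m).
\]

\subsection{The Largest Entries of the Signal}

For every $t$ we have $\|\bX\|^2Q_m\le mt^2+\sum_jX_j^2\one_{\{|X_j|>t\}}$. By the law of large numbers,
\begin{equation}\label{eq:smallQ}
\text{for each $\iota>0$ there is $\iota'>0$ such that }Q_{\lceil\iota'd\rceil}\le\iota\text{ w.h.p.}
\end{equation}
When $\kappa<\infty$, define $\tau_m>0$ by the first identity below. The second then follows from \eqref{eq:dc}:
\begin{equation}\label{eq:tau}
\tau_m^{2k}=\frac{\kappa L_m}{p\,d\,m^{k-1}},\qquad (km\tau_m^2)^{k-1}\tau_m^2=\frac{2\omega L_m}d .
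\end{equation}

\begin{lemma}\label{lem:order}
(a) Let $\kappa<\infty$ and $\eps\in(0,1)$. There is $\eps_1>0$ such that, for every $\eta>0$ and all sufficiently large $J$, with probability at least $1-\eta-o(1)$,
\[
(1-\eps)\tau_m\le|\theta_m|\le(1+\eps)\tau_m,\qquad \sqrt{Q_m}\ge(1-\eps)\sqrt{km}\,\tau_m\qquad(J\le m\le\eps_1d).
\]
(b) Let $\kappa=\infty$ and $C_2>0$. There is $\eps_1>0$ such that w.h.p. $Q_m^k\ge C_2mL_m/d$ for all $1\le m\le\eps_1d$.
\end{lemma}

\begin{proof}
Let $N(t)=\#\{j:|X_j|>t\}$, a binomial variable. Recall that $\|\bX\|^2/d\to1$.

(a) As $m/d\to0$, we have $\log(\sqrt d\,\tau_m)\sim L_m/p$. Thus \textbf{(C2)} gives $\E N(a\sqrt d\,\tau_m)/m\to a^{-p}$ for fixed $a>0$. Apply the Chernoff bound with $a=1\pm\eps/3$. For $m\le\eps_1d$, the $m$-th largest $|X_j|$ lies outside $(1\pm\eps/3)\sqrt d\,\tau_m$ with probability at most $2e^{-cm}$. Choose $J_0$ with $\sum_{m\ge J_0}2e^{-cm}\le\eta$. With the stated probability, $|\theta_m|/\tau_m\in[1-\eps/2,1+\eps/2]$ for $J_0\le m\le\eps_1d$. As $\tau_j^2\ge\tau_m^2(m/j)^{1-1/k}$ for $j\le m$, summing gives
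\[
Q_m\ge(1-\eps/2)^2\,km\tau_m^2\,\big(1-(J_0/m)^{1/k}\big).
\]
This proves the claim for $J$ large.

(b) Let $t_m^{2k}=2C_2L_m(d/m)^{k-1}$. Now $\E N(t_m)/m\to\infty$ as $m/d\to0$. For $\eps_1$ small and $m\le\eps_1d$, we get $\P(N(t_m)<m)\le e^{-\E N(t_m)/8}\le e^{-m}$. For fixed $m$ this probability tends to $0$, so its sum over $m$ does too. Hence w.h.p. $\theta_m^{2k}\ge C_2L_m/(dm^{k-1})$ for all these $m$. Finally, $Q_m\ge m\theta_m^2$.
\end{proof}

\subsection{A Uniform Bound on the Noise}

For an integer $K\ge2$ and $\chi\in(0,2]$, let $r_m=\lceil\chi m\rceil$ and $\xi_m=\sqrt{r_mL_m/d}$. Call $U\subseteq[d]$ \emph{$m$-admissible} if $U\supseteq[Km]$ and $|U|\le Km+2r_m$.

\begin{lemma}\label{lem:unif}
There is $C_1=C_1(C_0,\sigma)$ with the following property. For all $\eps\in(0,1/10]$, $K$ and $\chi$, there is $\eps_0>0$ such that w.h.p., for all $1\le m\le\eps_0d$, all $m$-admissible $U$ and all unit $\bv$ supported on $U$:
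\begin{enumerate}
\item[(a)] $\|\cE(\bv)_U\|\le C_1\xi_m$;
\item[(b)] if $\|\bv_{U\setminus[Km]}\|\le\eps$, then $\|\cE(\bv)_T\|\le(\sqrt2\sigma+C_1\eps)\xi_m$ for all $T\subseteq U\setminus[Km]$ with $|T|=r_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$ and omit it from $r_m,L_m,\xi_m$. In this proof $C$ depends only on $C_0$ and $\sigma$. It suffices to treat $|U|=Km+2r$. By taking $\eps_0$ small we make $L$ as large, and $\xi$ as small, as we wish.

For $i\ge0$, let $\cN_i$ be an $\eps2^{-i}$-net of the unit sphere of $\R^U$, of size at most $(3\cdot2^i/\eps)^{|U|}$. Let $\cN'$ be an $\eps$-net of the unit sphere of $\R^{[Km]}$, of size at most $(3/\eps)^{Km}$ and not depending on $U$. Put $\mathcal M_i=\cN'\cup\cN_0\cup\dots\cup\cN_i$.

We have $|U|\le(K/\chi+2)r$ and $\binom d{2r}\le e^{2r(L+\log(e/\chi))}$. So for $L$ large there are at most $e^{3(i+1)rL}$ choices of $U$, $\bu\in\cN_0$ and $\bv,\bv'\in\mathcal M_i$. Apply \textbf{(N1)} with $t=4C_0(i+1)\xi$, for which $d\min(t^2,t)/C_0\ge4(i+1)rL$. Outside an event of probability $Ce^{-rL}$, we obtain for all $U$ and $i$
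\[
\|\cE(\bv)_U\|\le C\xi\quad(\bv\in\mathcal M_0),\qquad
\|(\cE(\bv)-\cE(\bv'))_U\|\le C(i+1)\xi\|\bv-\bv'\|\quad(\bv,\bv'\in\mathcal M_i).
\]
For a general unit $\bv\in\R^U$, let $\bv^{(i)}$ be a nearest point of $\cN_i$. Then $\|\bv^{(i)}-\bv^{(i-1)}\|\le3\eps2^{-i}$. Summing the increments and using continuity gives $\|(\cE(\bv)-\cE(\bv^{(0)}))_U\|\le C\eps\xi$, which proves (a).

Under the hypothesis of (b), some $\bv'\in\cN'$ has $\|\bv^{(0)}-\bv'\|\le4\eps$. Hence $\|(\cE(\bv)-\cE(\bv'))_U\|\le C\eps\xi$. For $L$ large, there are at most $e^{(1+\eps)rL}$ choices of $T$, $\bv'\in\cN'$ and $\bu$ in an $\eps$-net of the unit sphere of $\R^T$. These $\bu,\bv'$ are orthogonal, and by \eqref{eq:smallQ} we may assume $\<\bu,\bth\>^2+\<\bv',\bth\>^2\le Q_{Km+r}\le1/C_0$. Apply \textbf{(N2)} with $t=\sigma\xi\sqrt{2(1+2\eps)}$. Outside an event of probability $C_0e^{-\eps rL}$,
\[
\|\cE(\bv')_T\|\le t/(1-\eps)\le(\sqrt2\sigma+C\eps)\xi ,
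\]
which proves (b). The total failure probability is at most $o(1)+C\sum_{m\le\eps_0d}(m/d)^{\eps\chi m}$. It tends to $0$ by dominated convergence.
\end{proof}

\subsection{Analysis of the Growing Support}

\begin{lemma}\label{lem:grow}
There are $\eps,\eps_0>0$ such that, for every $\eta>0$ and a suitable $J$, with probability at least $1-\eta-o(1)$ some run of \eqref{eq:iter} ends at a vector $\bv$ with $|\<\bv,\bth\>|\ge0.8\sqrt{\eps_0}$. If $\kappa=\infty$, this holds w.h.p. with $J=1$.
\end{lemma}

\begin{proof}
Assume first that $\kappa<\infty$. Since $\sigma^2<\omega$ and $C_1$ does not depend on $\eps$, we can fix $\eps\le1/(5k)$ with
\begin{equation}\label{eq:gap}
\sqrt2\sigma+C_1\eps<(1-4k\eps)\sqrt{2\omega}.
\end{equation}
Set $K=\lceil16/\eps^4\rceil$ and $\chi=\eps^4\min\{1/2,\,\omega/(4C_1^2)\}$. Choose $\eps_0\le\min\{\eps_1/K,1/3\}$ small enough for Lemma \ref{lem:unif}. By \eqref{eq:smallQ}, we may also assume that $|\mu(\rho)|\ge(1-\eps)|\rho|^{k-1}$ whenever $\rho^2\le Q_{\lceil\eps_0d\rceil}$. Finally, take $J\ge1/\chi$ as in Lemma \ref{lem:order}(a), so that $r_m\le2\chi m$ and $\eps m\ge4$ for $m\ge J$. We work on the events of both lemmas.

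We prove by induction that, along one run,
\begin{equation}\label{eq:inv}
|\<\bv^m,\bth\>|\ge(1-\eps)\sqrt{Q_m},\qquad |S_m\setminus[Km]|\le r_m,\qquad\|\bv^m_{S_m\setminus[Km]}\|\le\eps .
\end{equation}
For $m=J$, take $S_J=[J]$ and the net point nearest to $\bth_{[J]}/\sqrt{Q_J}$.

Assume \eqref{eq:inv} for $m$. Write $\mu=\mu(\<\bv^m,\bth\>)$ and $F(\bv^m)=\mu(\bth+\be)$. Since $\bv^m$ is $m$-sparse, $\<\bv^m,\bth\>^2\le Q_m$. So \eqref{eq:inv} and \eqref{eq:tau} give
\begin{equation}\label{eq:mu}
|\mu|\ge(1-\eps)^kQ_m^{(k-1)/2},\qquad |\mu|\tau_m\ge(1-2k\eps)\sqrt{2\omega L_m/d}.
\end{equation}
By Lemma \ref{lem:unif}(a) and the choice of $\chi$, every $m$-admissible $U\supseteq S_m$ satisfies
\begin{equation}\label{eq:e}
\|\be_U\|\le C_1\xi_m/|\mu|\le\eps^2\sqrt m\,\tau_m\le\eps^2\sqrt{Q_m}.
\end{equation}

\underline{Few small entries are selected.} Let $m'=\lfloor(1+\eps)m\rfloor$. Since $L_m\ge1$, we have $\tau_{m'}\ge(1-\eps)\tau_m$, and so $|\theta_j|\ge(1-2\eps)\tau_m$ for $j\le m'$. By \eqref{eq:e} with $U=[Km]\cup S_m$, at most $\eps^2m$ of these indices have $|e_j|>\eps\tau_m$. As $m'-\eps^2m\ge m+1$, every $j\in S_{m+1}$ satisfies $|\theta_j+e_j|\ge(1-3\eps)\tau_m$.

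For $j>Km$ we have $|\theta_j|\le2K^{-1/4}\tau_m\le\eps\tau_m$. Hence $|e_j|\ge(1-4\eps)\tau_m$ on $S_{m+1}\setminus[Km]$. If this set contained a subset $T$ of size $r_m$, then \eqref{eq:mu} would give
\[
\|\cE(\bv^m)_T\|\ge(1-4\eps)|\mu|\tau_m\sqrt{r_m}\ge(1-4k\eps)\sqrt{2\omega}\,\xi_m .
\]
In view of \eqref{eq:gap}, this contradicts Lemma \ref{lem:unif}(b) for $U=[Km]\cup S_m\cup T$. Therefore $|S_{m+1}\setminus[Km]|<r_m$, which gives the second part of \eqref{eq:inv} for $m+1$.

\underline{The overlap is preserved.} Put $S=S_{m+1}$. The set $[Km]\cup S_m\cup S$ is now known to be admissible, so \eqref{eq:e} applies to it. By the choice of $S$,
\[
\|(\bth+\be)_S\|\ge\|(\bth+\be)_{[m+1]}\|\ge(1-\eps^2)\sqrt{Q_{m+1}},
\]
and consequently
\begin{equation}\label{eq:overlap}
|\<\bv^{m+1},\bth\>|\ge\|(\bth+\be)_S\|-\|\be_S\|\ge(1-2\eps^2)\sqrt{Q_{m+1}}.
\end{equation}
Moreover, $\|\bth_{S\setminus[Km]}\|^2\le r_m\theta_m^2\le2\chi Q_m\le\eps^4Q_m$. Thus $\|\bv^{m+1}_{S\setminus[Km]}\|\le2\eps^2/(1-\eps^2)\le\eps$, and the induction is complete.

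If $\kappa=\infty$, take $\eps=1/10$, $K=\chi=2$ and $J=1$, and keep only the first part of \eqref{eq:inv}. Choose $\eps_0$ as before, now with $\eps_1$ from Lemma \ref{lem:order}(b) for $C_2=2C_1^2\eps^{-4}(1-\eps)^{-2k}$. The set $U=[2m]\cup S_m\cup S_{m+1}$ is always admissible. The first bound in \eqref{eq:mu} gives $\|\be_U\|\le C_1\xi_m/|\mu|\le\eps^2\sqrt{Q_m}$, so \eqref{eq:overlap} holds again.

In both cases the lemma follows at $m=\lfloor\eps_0d\rfloor$, since $Q_m\ge m/d$.
\end{proof}

\subsection{Putting Everything Together}

Split the measurements with $i>\delta_1d$ into two batches $\mathcal I_2,\mathcal I_3$, each of size proportional to $d$. Fix a bounded $\cT$ with $c_k=\E\{\cT(Y)H_k(G)\}>0$. For each of the $O(d^J)$ outputs $\bv$ of \eqref{eq:iter}, compute
\[
\Gamma(\bv)=\frac1{c_k|\mathcal I_2|}\sum_{i\in\mathcal I_2}\cT(y_i)H_k(\<\bar\ba_i,\bv\>).
\]
Its conditional mean is $\<\bv,\bth\>^k$, and each moment of the summands is bounded. By the Marcinkiewicz--Zygmund and Markov inequalities, a deviation larger than $d^{-1/4}$ has probability $O(d^{-J-1})$. Select the output $\bv$ maximizing $|\Gamma|$, and put $\rho=\<\bv,\bth\>$ and $\hat\rho=|\Gamma(\bv)|^{1/k}$. Then $\hat\rho-|\rho|\to0$ in probability, and $\hat\rho\ge\sqrt{\eps_0}/2$ with probability at least $1-\eta-o(1)$.

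Next compute
\[
\bz=\frac{\sqrt d}{|\mathcal I_3|}\sum_{i\in\mathcal I_3}\cT(y_i)\big[H_{k-1}(\<\bar\ba_i,\bv\>)\bar\ba_i-H_{k-1}'(\<\bar\ba_i,\bv\>)\bv\big],\qquad
\varsigma^2=\frac d{|\mathcal I_3|^2}\sum_{i\in\mathcal I_3}\cT(y_i)^2H_{k-1}(\<\bar\ba_i,\bv\>)^2 .
\]
We have $\varsigma\le C$ w.h.p. By \eqref{eq:mean} and Chebyshev's inequality, the projection of $\bz$ on ${\rm span}(\bth,\bv)$ is $\sqrt k\,c_k\rho^{k-1}\bx$ plus a vector of norm $O_\P(1)$.

Let $\mathcal F$ be generated by $\bx$, the measurements outside $\mathcal I_3$, and $(g_i,\<\bar\ba_i,\bv\>,y_i)_{i\in\mathcal I_3}$. Given $\mathcal F$, the components of the $\bar\ba_i$, $i\in\mathcal I_3$, orthogonal to ${\rm span}(\bth,\bv)$ are independent standard Gaussian vectors. So the corresponding component of $\bz$ is $\varsigma$ times a standard Gaussian vector in that subspace. Completing it with an independent Gaussian vector in the span, we obtain
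\[
\big\|\bz-\sqrt k\,c_k\rho^{k-1}\bx-\varsigma\bw_1\big\|=O_\P(1),\qquad \bw_1\sim\normal(0,\bI_d)\text{ independent of }\mathcal F .
\]
The algorithm draws a fresh $\bw_2\sim\normal(0,\bI_d)$ and outputs
\[
\bx^0=a\bz+b\bw_2,\qquad a=\frac{\alpha}{\sqrt k\,c_k\hat\rho^{\,k-1}},\qquad b=\sqrt{1-\alpha^2-a^2\varsigma^2}.
\]
If these numbers are undefined, it uses $a=0$ and $b=\sqrt{1-\alpha^2}$. For $\alpha\le\alpha_0$, with $\alpha_0$ independent of $\eta$, they are defined whenever $\hat\rho\ge\sqrt{\eps_0}/2$ and $\varsigma\le C$. Since $a,b,\varsigma$ are $\mathcal F$-measurable, $\bw=(a\varsigma\bw_1+b\bw_2)/\sqrt{1-\alpha^2}$ is standard Gaussian and independent of $\mathcal F$. On the event just described, $\bx^0-\sqrt{1-\alpha^2}\,\bw$ is within $O_\P(1)$ of $\alpha(\rho/\hat\rho)^{k-1}\bx$, and $|\rho|/\hat\rho\to1$. This proves the theorem. \qed

\section{Proofs of the Lower Bounds}

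\subsection{The Two Scalar Channels}

Let $M(t)=\E\{X^2\one_{\{|X|>t\}}\}=t^2\P(|X|>t)+2\int_t^\infty u\,\P(|X|>u)\,{\rm d}u$. For small $s>0$, put
\[
\ell=\log(1/s),\qquad t_s=(1-2\ell^{-1/3})\sqrt{p\ell/s}.
\]
We will use the relations
\begin{equation}\label{eq:ts}
\frac{p-2}2=\frac1{k-1},\qquad\frac p{p-2}=k,\qquad
k\Big(\frac{\kappa\log t_s}{t_s^2}\Big)^{1/(k-1)}=(\omega s)^{1/(k-1)}\big(1+O(\ell^{-1/3})\big).
\end{equation}

\begin{lemma}\label{lem:in}
Let $X$ have mean $0$ and variance $1$, with $\P(|X|>t)\le C_3t^{-p}\log t$ for $t\ge2$. For all $s$ below a constant depending only on $C_3$ and $k$,
\[
\sq(s)\le s+M(t_s)+s^{1/(k-1)}/\ell .
\]
\end{lemma}

\begin{proof}
Write $\bar s=s^{1/(k-1)}\ge s$, $\eps=\ell^{-1/3}$, $r_*=(1-\eps)\sqrt{p\ell}$, $R=\sqrt sX+W$ and $f(R)=\E\{X\mid R\}$. The tail bound gives $M(s^{-1/2})\le C\ell\bar s$ and $\E|X|^{2+1/k}\le C$. All estimates below depend only on $C_3$ and $k$.

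On $\{|R|>r_*\}$, use Jensen's inequality and split according to whether $|X|>t_s$, $s^{-1/2}<|X|\le t_s$, or $|X|\le s^{-1/2}$:
\begin{align*}
\E\{f(R)^2\one_{\{|R|>r_*\}}\}&\le M(t_s)+M(s^{-1/2})\,\P(|W|>\eps\sqrt{p\ell})+\P(|W|>r_*-1)\\
&\le M(t_s)+C\ell\bar s\,e^{-\ell^{1/3}}+s^{p/2-o(1)}=M(t_s)+o(\bar s/\ell).
\end{align*}

Let $\|\cdot\|_*$ be the $L^2$ norm for the standard Gaussian measure restricted to $[-r_*,r_*]$. The density of $R$ with respect to $\normal(0,1)$ is $\E e^{\sqrt sXr-sX^2/2}\ge e^{-s/2}$, by Jensen's inequality. Therefore
\[
\E\{f(R)^2\one_{\{|R|\le r_*\}}\}\le e^{s/2}\|N\|_*^2,\qquad N(r)=\E\{Xe^{\sqrt sXr-sX^2/2}\}.
\]
Put $D_a(r)=e^{ar-a^2/2}-1-ar$, so that $N(r)-\sqrt s\,r=\E\{XD_{\sqrt sX}(r)\}$. For $|a|\le1$, we have $\|D_a\|_*^2\le e^{a^2}-1-a^2\le a^4$. The function $e^{ar-a^2/2}$ has Gaussian mean $1$ and is at most $e^{r_*^2/2}$ on $[-r_*,r_*]$. So for $|a|>1$ we have $\|D_a\|_*\le(e^{r_*^2/4}+2)|a|$. By Minkowski's inequality,
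\begin{align*}
\|N-\sqrt s\,r\|_*&\le s\,\E\{|X|^3\one_{\{|X|\le s^{-1/2}\}}\}+(e^{r_*^2/4}+2)\sqrt s\,M(s^{-1/2})\\
&\le C\sqrt{\bar s}\,\big(s^{1/(2k)}+\ell e^{-\ell^{2/3}/2}\big).
\end{align*}
Here we used $e^{r_*^2/4}\le s^{-p(1-\eps)/4}$ and $s^{1/2-p/4}\bar s=\sqrt{\bar s}$. Hence $e^{s/2}\|N\|_*^2\le s+o(\bar s/\ell)$. Adding the two contributions proves the lemma.
\end{proof}

We use the I-MMSE identity of \cite{GSV05}: for $X$ of finite variance, the derivative in $s$ of $I(X;\sqrt sX+W)$ is half the minimum mean squared error. The same holds conditionally on a variable that, jointly with $X$, is independent of $W$.

\begin{lemma}\label{lem:out}
Under \textbf{(C1)}, $\sI'(q)=\sfs(q)/2$. Moreover, $\sfs(q)\le k\gamma_kq^{k-1}(1+Cq)$ for small $q$.
\end{lemma}

\begin{proof}
Let $t=q/(1-q)$. Then $R=G_0/\sqrt{1-q}$ has the form $\sqrt tG+W$, with $W$ independent of $(G,Y)$, and $\sI=I(G;R)-I(G;R\mid Y)$. Hence
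\begin{equation}\label{eq:immse}
2\,\frac{{\rm d}\sI}{{\rm d}t}=\frac1{1+t}-\E\,{\rm Var}(G\mid R,Y)=(1-q)^2\sfs(q),
\end{equation}
which is the first claim.

Let $\E_0$ denote expectation over $(r,y)\sim\normal(0,1)\otimes P_Y$. With respect to this law, $(G_0,Y)$ has density $\Lambda(r,y)=\E\{{\sf K}(G,r)\mid Y=y\}$, where Mehler's formula gives
\[
{\sf K}(g,r)=\frac1{\sqrt{1-q}}\exp\Big(\frac{2\sqrt q\,gr-q(g^2+r^2)}{2(1-q)}\Big)=\sum_{j\ge0}q^{j/2}H_j(g)H_j(r).
\]
Since $\partial_r{\sf K}={\sf K}\sqrt q\,(g-\sqrt q\,r)/(1-q)$, we get $\sfs(q)=\E_0\{N^2/\Lambda\}$ with
\[
N=\frac{\partial_r\Lambda}{\sqrt q}=\sum_{j\ge k}\sqrt j\,q^{(j-1)/2}H_{j-1}(r)\zeta_j(y).
\]
By orthogonality, $\E_0N^2=k\gamma_kq^{k-1}+O(q^k)$. The hypercontractive bound $\|\zeta_j\|_{L^4}\le\|H_j\|_{L^4}\le3^{j/2}$ gives $\|N\|_{L^4}^2=O(q^{k-1})$. As $\E\{G\mid Y\}=0$, Jensen's inequality gives $1/\Lambda\le e^{qB}$ for $q\le1/2$, where $B=r^2+\E\{G^2\mid Y=y\}$. The variable $B$ has an exponential moment, so $\|e^{qB}-1\|_{L^2}=O(q)$. By Cauchy--Schwarz, $\sfs(q)\le\E_0N^2+O(q^k)$.
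\end{proof}

\subsection{Proof of Theorem \ref{thm:fom}}

Consider first the model with $\bX$ in place of $\bx$. In our notation, \cite[Theorem 1]{CMW20} states the following, for an i.i.d. signal of finite variance and $\varphi$ as in our hypothesis. The mean squared error of a first-order method after $t$ iterations converges in probability to a limit that is at least $1-\sq(s_t)$, where
\[
s_0=\frac{\alpha^2}{1-\alpha^2},\qquad s_{t+1}=s_0+\delta\,\sfs(\sq(s_t)).
\]
The same conclusion holds for $\bx$. Indeed, $\|\bx-\bX\|=o_\P(\sqrt d)$. Dilations are continuous in $L^2_{\rm loc}$, so the growth bound implies $\E|\varphi(aG,V)-\varphi(G,V)|^2\to0$ as $a\to1$. The two measurement vectors therefore differ by $o_\P(\sqrt d)$. On $\{\|\bA\|\le C\}$, the method is Lipschitz in its inputs, so the outputs differ by $o_\P(\sqrt d)$ as well.

Since $\dc>0$, we have $\kappa<\infty$, and \textbf{(C2)} gives $M(t)=k\big((\kappa+o(1))t^{-2}\log t\big)^{1/(k-1)}$. Lemma \ref{lem:in} and \eqref{eq:ts} yield $\limsup_{s\to0}\sq(s)^{k-1}/s\le\Omega$. By Lemma \ref{lem:out} and $\delta k\gamma_k\Omega<1$, there are $\varrho<1$ and $s_*>0$ such that $\delta\,\sfs(\sq(s))\le\varrho s$ for $s\le s_*$. If $s_0\le(1-\varrho)s_*$, induction gives $s_t\le s_0/(1-\varrho)$ for all $t$. Hence $\sq(s_t)\le C\alpha^{2/(k-1)}$. \qed

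\subsection{Proof of Theorem \ref{thm:it}}

\noindent\textbf{The prior.} Fix $t_1>e$ such that
\[
\bar P(t)=(\kappa\log t)^{1/(k-1)}\,t^{-p}\,\big(1-(\log t)^{-1/4}\big)
\]
is decreasing and less than $1$ on $[t_1,\infty)$. For a large $t_0\ge t_1$, let $\pi_0=\bar P(t_0)$. Let $X_{\rm h}$ be symmetric with $\P(|X_{\rm h}|>t)=\bar P(t)/\pi_0$ for $t\ge t_0$, and put $v=\pi_0\E X_{\rm h}^2$. Then $v\ge\pi_0$, and $v\to0$ as $t_0\to\infty$. We take
\[
P_X=(1-\pi_0)\,\normal\Big(0,\frac{1-v}{1-\pi_0}\Big)+\pi_0\,{\rm Law}(X_{\rm h}).
\]
This law is symmetric, has variance $1$, and satisfies \textbf{(C2)} with the given $\kappa$. Define
\[
\psi(r)=\frac r2-I(X;\sqrt rX+W)=\frac12\int_0^r\sq(s)\,{\rm d}s,\qquad
\psi^*(q)=\sup_{r\ge0}\Big\{\frac{rq}2-\psi(r)\Big\}.
\]
The function $\sq$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. So the supremum is attained at $r=\sq^{-1}(q)$, and $(\psi^*)'=\sq^{-1}/2$.

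\vspace{1em}
\noindent\textbf{A scalar inequality.} We claim that, for $t_0$ large,
\begin{equation}\label{eq:pot}
\dc\,\sI(q)\le\psi^*(q)\qquad\text{for all }q\in[0,1).
\end{equation}
For every $t_0$, we have $\P(|X|>t)\le\bar P(t)+2e^{-t^2/2}$ on $[t_1,\infty)$. Thus $M(t)\le kt^2\bar P(t)(1+O(1/\log t))$, uniformly in $t_0$. Because $\ell^{-1/4}$ dominates $\ell^{-1/3}$ and $\ell^{-1}$, Lemma \ref{lem:in} and \eqref{eq:ts} give
\[
\sq(s)\le(\Omega s)^{1/(k-1)}(1-c\ell^{-1/4})
\]
for small $s$, again uniformly in $t_0$. By Lemma \ref{lem:out}, $\dc\,\sfs(q)\le q^{k-1}(1+Cq)/\Omega$. Hence there is $q_0>0$, independent of $t_0$, such that for $q\le q_0$,
\[
\sq(\dc\,\sfs(q))\le q\,(1+Cq)\big(1-c(\log(1/q))^{-1/4}\big)\le q .
\]
This says that $\dc\,\sI'\le(\psi^*)'$ on $[0,q_0]$, which proves \eqref{eq:pot} on that interval.

Revealing the mixture component can only reduce the estimation error, so $1-\sq(s)\ge(1-v)/(1+s)$. Integrating and taking $r=q/(1-q)$ gives
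\begin{equation}\label{eq:largeq}
2\psi^*(q)\ge-q-(1-v)\log(1-q).
\end{equation}
On the other hand, $2\dc\,\sI(q)\le(\dc/\dG)(-q-\log(1-q))$ with $\dc/\dG<1$. The ratio $\log(1-q)/(q+\log(1-q))$ is bounded on $[q_0,1)$. So \eqref{eq:pot} holds there too once $v$ is small, and we fix such a $t_0$.

By \eqref{eq:largeq} and $\sI(q)\le\sI(1)<\infty$, there is $q_1<1$ with $\psi^*(q_1)\ge\dc\,\sI(1)$. Put $r_1=\sq^{-1}(q_1)$. Using \eqref{eq:pot} for $q\le q_1$, and $r=r_1$ for $q>q_1$, we conclude that
\begin{equation}\label{eq:pot2}
\sup_{q\in[0,1]}\ \inf_{0\le r\le r_1}\Big\{\psi(r)-\frac{rq}2+\dc\,\sI(q)\Big\}\le0 .
\end{equation}

\vspace{1em}
\noindent\textbf{The data are close to pure noise.} Let $n/d\to\dc$, and let $\sh$ denote differential entropy. We use \cite[Theorem 1]{BKM19} in the following case. Let $\bX'$ have i.i.d. bounded entries of mean $0$ and variance $1$, and let $\by'$ be generated from $\bA\bX'$ through our channel. Then
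\begin{equation}\label{eq:replica}
\lim_{d\to\infty}\frac{n\,\sh(Y)-\sh(\by'\mid\bA)}d=\sup_{q\in[0,1]}\inf_{r\ge0}\Big\{\psi_{X'}(r)-\frac{rq}2+\dc\,\sI(q)\Big\},
\end{equation}
where $\psi_{X'}$ is defined like $\psi$.

To pass to our prior, we note that for square-integrable random vectors $\bb,\bb'\in\R^m$, an independent $\bw\sim\normal(0,\bI_m)$, and $\iota\in(0,1)$,
\begin{equation}\label{eq:ent}
|\sh(\bb'+\bw)-\sh(\bb+\bw)|\le\frac m2\log\frac1{1-\iota}+\frac{\E\|\bb-\bb'\|^2}{2\iota}.
\end{equation}
To see this, write $\bw=\sqrt{1-\iota}\,\bw_1+\sqrt\iota\,\bw_2$ with independent standard Gaussian vectors. Data processing gives
\[
I(\bb';\bb'+\bw)\le I(\bb;\bb+\sqrt{1-\iota}\,\bw_1)+I(\bb'-\bb;\bb'-\bb+\sqrt\iota\,\bw_2).
\]
The last term is at most $\E\|\bb-\bb'\|^2/(2\iota)$, and $\sh(\bb+\sqrt{1-\iota}\,\bw_1)\le\sh(\bb+\bw)$. This proves one direction of \eqref{eq:ent}, and the other follows by symmetry.

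Obtain $X'$ from $X$ by clipping at a high level and rescaling, so that $\E(X-X')^2$ is arbitrarily small. By \eqref{eq:ent} with $m=1$, $\psi_{X'}$ is then uniformly close to $\psi$ on $[0,r_1]$. By \eqref{eq:pot2}, the limit in \eqref{eq:replica} is less than any prescribed positive number. Also, $\E\|\bx-\bX\|^2\le\E\big|\|\bX\|^2-d\big|=o(d)$. Since $\varphi$ is Lipschitz,
\[
\E\|\varphi(\bA\bx)-\varphi(\bA\bX')\|^2\le Cd\,\big(\E(X-X')^2+o(1)\big).
\]
Apply \eqref{eq:ent} conditionally on $\bA$, after dividing by $\sqrt\Delta$. Let $d\to\infty$, then remove the clipping, and then let $\iota\to0$. We obtain
\begin{equation}\label{eq:KL}
D_{\rm KL}(\P\,\|\,\mathbb Q)=n\,\sh(Y)-\sh(\by\mid\bA)=o(d).
\end{equation}
Here $\P$ is the law of $(\bA,\by)$, and under $\mathbb Q$ the $y_i$ are i.i.d. copies of $Y$, independent of $\bA$.

\vspace{1em}
\noindent\textbf{Impossibility of weak recovery.} Suppose that, at some $\delta<\dc$, an estimator $\bv$ has $|\<\bv,\bth\>|\ge\rho_0>0$ with probability at least $\pi_1>0$ along a subsequence. Add $n'=\lfloor(\dc-\delta)d\rfloor$ fresh measurements, so that \eqref{eq:KL} applies to the enlarged sample. Take $\cT$ with $|\cT|\le1$ and $c_k=\E\{\cT(Y)H_k(G)\}>0$. Take a bounded $h$ with $\E h(G)=0$ and $\|h-H_k\|_{L^2}\le c_k\rho_0^k/4$. Let $\mathcal A$ be the event
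\[
\Big|\frac1{n'}\sum_{i\text{ fresh}}\cT(y_i)\,h(\<\bar\ba_i,\bv\>)\Big|\ge\frac{c_k\rho_0^k}2 .
\]
Under $\P$, the conditional mean of this average has modulus at least $3c_k\rho_0^k/4$ whenever $|\<\bv,\bth\>|\ge\rho_0$. Under $\mathbb Q$, it is zero. Hoeffding's inequality gives $\P(\mathcal A)\ge\pi_1-o(1)$ and $\mathbb Q(\mathcal A)\le2e^{-cd}$. Thus, along the subsequence,
\[
D_{\rm KL}(\P\,\|\,\mathbb Q)\ge\P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}-\log2\ge c'd
\]
for some $c'>0$. This contradicts \eqref{eq:KL}. \qed

\section{An Auxiliary Lemma}

\begin{lemma}\label{lem:even}
If $p(\cdot\mid g)$ is even in $g$, then $\dG\ge1/2$.
\end{lemma}

\begin{proof}
By data processing, we may take $Y=|G|$. The minimum mean squared error for a uniform sign at signal-to-noise ratio $s$ is $e^{-s/2}\,\E\{1/\cosh(\sqrt sW)\}$, which is at least $e^{-s}$ by Jensen's inequality. In the notation of \eqref{eq:immse}, it follows that
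\[
\E\,{\rm Var}(G\mid R,Y)\ge\E\{G^2e^{-tG^2}\}=(1+2t)^{-3/2}\ge\frac{1-t}{(1+t)^2},
\]
where we used $1+2t\le(1+t)^2$ and $(1+2t)^{-1/2}\ge1-t$. Hence ${\rm d}\sI/{\rm d}t\le t/(1+t)^2$. Integrating gives $\sI(q)\le-q-\log(1-q)$.
\end{proof}

\end{document}
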